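# Dependence of Local Error Bounds on the Solution for Monotone Equations and Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast convergence of the Levenberg-Marquardt method and of the proximal point algorithm is usually proved under a local error bound at the solution to which the iterates converge. In this paper, we ask how much such a bound can change from one solution of a monotone problem to another.

For any maximal monotone operator on $\mathbb R^n$, we show that the Lipschitzian error bound constants at two relative interior points of the solution set differ at most by the factor $(\sqrt R+\sqrt{R-1})^2$, where $\log R$ is their Hilbert distance. This factor is best possible, and we also find the best factor for every Hölder order. Along a chord of the relative interior, the Lipschitzian constant, if finite and positive, is an upper envelope of functions that satisfy a Hardy inequality. Conversely, every maximum of finitely many such functions occurs in a suitable dimension.

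Finally, for analytic monotone complementarity problems over polyhedral or symmetric cones, an error bound with exponent $1/p$ at a single solution implies one with exponent $1/(p+1)$ at all solutions. This loss occurs for every positive integer $p$.

## 1 Introduction

We study the inclusion

$$0\in T(x), \tag{1.1}$$

where $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and the solution set $X^*$ is nonempty. One special case is a system of equations $F(x)=0$ with $F$ continuous and monotone. Another is the complementarity problem

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0, \tag{1.2}$$

where $K$ is a closed convex cone, $K^*$ is its dual, and $F$ is continuous and monotone on $K$. Here $T=F+N_K$, with $N_K$ the normal cone operator. For $K=\mathbb R^n_+$, (1.2) is the nonlinear complementarity problem (NCP).

For $p\ge1$ and $x\in X^*$, let $\kappa_p(x)\in[0,\infty]$ be the infimum of all $\kappa>0$ such that

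$$\operatorname{dist}(z,X^*)^p\le\kappa\|w\|\qquad\text{for all } z \text{ near } x \text{ and all } w\in T(z). \tag{1.3}$$

We say that an *error bound of order $p$* (or exponent $1/p$) holds at $x$ if $\kappa_p(x)<\infty$. We put $p(x):=\inf\{p\ge1\mid\kappa_p(x)<\infty\}$.

Yamashita and Fukushima [18] proved that an error bound of order one gives quadratic convergence of the Levenberg-Marquardt method, even at nonisolated solutions. Dan [4] extended the analysis to inexact search directions (see also [5]). In the appendix of [4] and in [6], the inexact method is combined with the proximal point algorithm of [17] to solve the monotone NCP.

The global theorems in these works impose the error bound either at all solutions or at a limit of the iterates, which is not known in advance. It is therefore natural to ask what an error bound at one solution says about the others.

The choice of solution does matter. For example, consider the NCP with

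$$F(x_1,x_2)=\left(x_1x_2,\ -\tfrac12x_1^2\right).$$

This mapping is monotone on $\mathbb R^2_+$, and $X^*=\{0\}\times[0,\infty)$. We have $\kappa_1(0,t)=1/t$ for $t>0$, whereas the best order at the origin is two. For general smooth equations, solutions at which the bound of order one fails are the critical solutions of Izmailov, Kurennoy and Solodov [9]. Recently, Ding, Lu and Yang [7, Section 4.2.1] gave a semidefinite program for which this bound holds at one solution and fails at another.

Several known results give bounds over the whole solution set. Robinson's theorem [14] gives order one when $F$ is affine and $K$ is polyhedral. Luo and Pang [11] obtained an unspecified order for the analytic NCP. Pham and Nguyen [12] obtained an explicit order for polynomial data, exponential in $n$. Sturm [16] and Lourenço [10] treated linear conic systems by facial reduction. Closest in spirit to our question, Camacho, Cánovas and Parra [3] expressed Hoffman constants of linear inequality systems through local constants at individual solutions. These results do not estimate the error bound at one solution of a nonlinear problem from that at another.

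We prove three results of this kind.

1. On the relative interior $\operatorname{ri}X^*$, the function $\kappa_p$ satisfies a Harnack inequality, for which we find the best constant (Theorem 3.1).
2. If $\kappa_1$ is finite and positive on $\operatorname{ri}X^*$, then along a chord it is an upper envelope of positive functions $h$ with $\int(h'/h)^2f^2\le4\int (f')^2$ for all test functions $f$. Every maximum of $m$ such functions occurs in codimension $m$ (Theorem 4.1).
3. For (1.2) with $F$ analytic and $K,K^*$ amenable, the orders $p(x)$ at any two solutions differ by at most one, and this is sharp (Theorem 5.1 and Example 6.1). Polyhedral and symmetric cones are covered.

The first two results need no smoothness. To our knowledge, all three are new.

Section 2 introduces the restrictions of $T$ to the normal spaces of $X^*$. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives examples, including one for the proximal point algorithm, and Section 7 lists some remaining questions.

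## 2 Preliminaries

The set $X^*$ is closed and convex, the graph of $T$ is closed, and every monotone set of pairs has a maximal monotone extension [1]. We also use the following facts.

- **(F1)** If $T$ is maximal monotone and $c>0$, every vector can be written as $z+cw$ with $w\in T(z)$. This is Minty's theorem [1, Theorem 21.1].
- **(F2)** If $T_1,T_2$ are maximal monotone and $0\in\operatorname{int}(\operatorname{dom}T_1-\operatorname{dom}T_2)$, then $T_1+T_2$ is maximal monotone [1, Corollary 25.5].
- **(F3)** If $F$ is continuous and monotone on a nonempty closed convex set $K$, then $F+N_K$ is maximal monotone [15, Theorem 3].

**Remark 2.1** Error bounds for (1.2) are often stated with the natural residual $H(x)=x-P_K(x-F(x))$, where $P_K$ is the projection onto $K$. If $F$ is locally Lipschitzian, this gives the same orders as (1.3), although the constants may differ. Indeed, $\|H(z)\|\le\|w\|$ for $w\in T(z)$. Conversely, $z=x-H(x)$ satisfies $H(x)+F(z)-F(x)\in T(z)$.

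Let $L$ be the subspace parallel to the affine hull $\operatorname{aff}X^*$. For $x\in\operatorname{ri}X^*$, put

$$\rho(x):=\min\{1,\ \operatorname{dist}(x,\operatorname{aff}X^*\setminus X^*)\}>0,$$

and define the *slice* $T_x:L^\perp\rightrightarrows L^\perp$ by

$$T_x(u):=\{w\in L^\perp\mid w+l\in T(x+u)\text{ for some }l\in L\}.$$

Each slice is monotone. In Sections 2–4, the letters $u,w$ denote vectors of $L^\perp$ and $l$ a vector of $L$.

**Lemma 2.1** *Let $x\in\operatorname{ri}X^*$.*

*(i) For $c>0$ and $s\in L^\perp$, there exist $u$ and $w\in T_x(u)$ with $u+cw=s$.*

*(ii) If $w+l\in T(x+u)$, then*

$$\langle l,z-x\rangle\le\langle w,u\rangle\qquad\forall z\in X^*. \tag{2.1}$$

*In particular, $\rho(x)\|l\|\le\langle w,u\rangle$, and $u\ne0$ implies $w\neq0$.*

*(iii) We have $\kappa_p(x)=\limsup\|u\|^p/\|w\|$, taken over $x'\to x$ in $\operatorname{ri}X^*$, $0\ne u\to0$ and $w\in T_{x'}(u)$. An empty supremum is read as $0$.*

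**Proof:** (i) Let $N$ be the normal cone operator of $x+L^\perp$, whose value on that set is $L$. The set $\operatorname{dom}T-\operatorname{dom}N$ contains $X^*-x+L^\perp$, which is a neighborhood of $0$. By (F2) and (F1), there is $u$ with $x+s\in x+u+c\,(T(x+u)+L)$. Projecting onto $L^\perp$ gives the claim.

(ii) Inequality (2.1) is monotonicity applied to $(x+u,w+l)$ and $(z,0)$. Letting $z-x$ range over the ball of radius $\rho(x)$ in $L$ gives the bound on $l$. If $w=0$, then $l=0$, so $x+u\in X^*$ and $u=0$.

(iii) Every point near $x$ has the form $x'+u$ with $x'\in\operatorname{ri}X^*$, and its distance to $X^*$ is $\|u\|$. By (ii), any $w+l\in T(x'+u)$ satisfies $\|w\|\le\|w+l\|\le(1+\|u\|/\rho(x'))\|w\|$. □

To construct examples, we need a converse to (2.1).

**Lemma 2.2** *Let $Z$ be a closed convex set with parallel subspace $L$, and let $x\in\operatorname{ri}Z$ and $0\neq e\in L$. Suppose that $\sigma t\le1$ whenever $x+te\in Z$. Then there is $\ell\in L$ such that $\langle\ell,e\rangle=\sigma$ and $\langle\ell,z-x\rangle\le1$ for all $z\in Z$.*

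**Proof:** The functional $te\mapsto\sigma t$ is dominated by the gauge of $Z-x$, which is finite and sublinear on $L$. Apply the Hahn-Banach theorem. □

## 3 Comparison of Two Solutions

For $\alpha,\beta\in(0,\infty]$, with $1/\infty=0$, we write

$$A=1+\frac1\beta,\qquad B=1+\frac1\alpha,\qquad R=AB. \tag{3.1}$$

The first lemma moves a pair from one slice to another. Its idea is that of the transportation formula and the Brøndsted-Rockafellar property for enlargements of monotone operators [2]. The additional point is that solutions on both sides of the two slices make the error proportional to $\langle w,u\rangle$.

**Lemma 3.1** *Let $x,y\in\operatorname{ri}X^*$, and let $\alpha,\beta\in(0,\infty)$ be such that $x-\alpha(y-x)$ and $y+\beta(y-x)$ belong to $X^*$. Let $u\ne0$, $w\in T_y(u)$ and $\theta\in(0,1)$. Then there exist $u'$ and $w'\in T_x(u')$ with $0<\|u'\|\le2\|u\|$ and*

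$$\frac{\|u\|^p}{\|w\|}\le B^{p-1}\,\frac{1+(R-1)/\theta}{(1-\theta)^p}\cdot\frac{\|u'\|^p}{\|w'\|}. \tag{3.2}$$

**Proof:** Let $w+l\in T(y+u)$, and consider any $w'+l'\in T(x+u')$. Monotonicity gives

$$\langle w-w',u-u'\rangle+\langle l-l',y-x\rangle\ge0. \tag{3.3}$$

By (2.1), $\langle l,y-x\rangle\le\langle w,u\rangle/\beta$ and $-\langle l',y-x\rangle\le\langle w',u'\rangle/\alpha$. Hence

$$A\langle w,u\rangle+B\langle w',u'\rangle\ge\langle w,u'\rangle+\langle w',u\rangle, \tag{3.4}$$

which is equivalent to

$$\langle Bw'-w,\ Bu'-u\rangle\ge-(R-1)\langle w,u\rangle. \tag{3.5}$$

Put $c=\theta^2\|u\|/((R-1)\|w\|)$. By Lemma 2.1 (i), we can choose the pair so that $u'+cw'=(u+cw)/B$. Then $Bu'-u=-c(Bw'-w)$, and (3.5) yields

$$\|Bu'-u\|^2\le c(R-1)\|u\|\|w\|=\theta^2\|u\|^2,\qquad \|Bw'-w\|\le\frac{R-1}{\theta}\|w\|.$$

The assertions follow from the triangle inequality. □

**Lemma 3.2** *In Lemma 2.1 (iii), the upper limit is unchanged if we require $x'=x$.*

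**Proof:** We may assume $\kappa_p(x)>0$. Let $(x^k,u^k,w^k)$ be a sequence attaining the upper limit. For large $k$ with $x^k\ne x$, apply Lemma 3.1 with $y=x^k$ and $\alpha=\beta=\rho(x)/(2\|x^k-x\|)$. Since $B,R\to1$, the upper limit within $T_x$ is at least $(1-\theta)^p\kappa_p(x)$. Now let $\theta\to0$. □

The next lemma produces operators with prescribed slices.

**Lemma 3.3** *Let $Z$ be a closed convex set whose parallel subspace $L$ is proper, and let $\emptyset\ne E\subseteq\operatorname{ri}Z$. For $x\in E$, let $S_x:L^\perp\to L^\perp$ be continuous and positively homogeneous of degree $p$, with $\langle S_x(u),u\rangle>0$ for $u\ne0$. Suppose that, for some mappings $l_x:L^\perp\to L$, the set*

$$\Gamma=\{(x+u,\ S_x(u)+l_x(u))\mid x\in E,\ u\in L^\perp\}\cup(Z\times\{0\})$$

*is monotone. Then there is a maximal monotone $T$ with $X^*=Z$ and*

$$\kappa_p(x)=\max_{\|u\|=1}\frac1{\|S_x(u)\|}\qquad\forall x\in E.$$

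**Proof:** Add to $\Gamma$ all pairs $(z,\nu)$ with $z\in Z$ and $\nu\in N_Z(z)\cap L$. The set remains monotone, because $\langle\nu,z-v\rangle\ge0$ for every $v\in Z+L^\perp$. Let $T$ be a maximal monotone extension.

Suppose that $0\in T(z'+u)$ with $z'\in\operatorname{aff}Z$. Comparing with the pair $(z,z'-z)$, where $z=P_Z(z')$, gives $-\|z'-z\|^2\ge0$. Thus $z'\in Z$.

Fix $x\in E$. As in Lemma 2.1 (ii), monotonicity against $Z\times\{0\}$ gives $l_x(\varepsilon u)=O(\varepsilon^{p+1})$ as $\varepsilon\downarrow0$. Therefore

$$0\le\langle S_x(\varepsilon u)+l_x(\varepsilon u),\ x+\varepsilon u-z'-u\rangle=-(1-\varepsilon)\varepsilon^p\langle S_x(u),u\rangle+O(\varepsilon^{p+1}).$$

This forces $u=0$, and so $X^*=Z$.

The monotone operator $T_x$ extends $S_x$, which is maximal monotone on $L^\perp$ by (F3). Hence $T_x=S_x$, and Lemma 3.2 gives the formula for $\kappa_p(x)$. □

For distinct $x,y\in\operatorname{ri}X^*$, we now take the largest possible parameters,

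$$\alpha=\sup\{a\mid x-a(y-x)\in X^*\},\qquad\beta=\sup\{b\mid y+b(y-x)\in X^*\}.$$

Then $R$ is the cross ratio of $x,y$ and the endpoints of the chord through them. Its logarithm is the Hilbert distance between $x$ and $y$. Define

$$C_p(x,y):=B^{p-1}\inf_{0<\theta<1}\frac{1+(R-1)/\theta}{(1-\theta)^p}.$$

For $p=1$ and $R>1$, the infimum is attained at $\theta=\sqrt{R(R-1)}-(R-1)$. This gives

$$C_1(x,y)=\left(\sqrt R+\sqrt{R-1}\right)^2,$$

and the formula also holds for $R=1$.

**Theorem 3.1** *Let $p\ge1$.*

*(i) For every maximal monotone $T$ and all distinct $x,y\in\operatorname{ri}X^*$,*

$$\kappa_p(y)\le C_p(x,y)\,\kappa_p(x).$$

*(ii) For every closed convex set $Z\subset\mathbb R^n$ with empty interior and all distinct $x,y\in\operatorname{ri}Z$, there is a maximal monotone $T$ with $X^*=Z$, $\kappa_p(y)=1$ and $\kappa_p(x)=1/C_p(x,y)$.*

**Proof:** (i) We may assume $\kappa_p(y)>0$. Let $(y^k,u^k,w^k)$ attain the upper limit in Lemma 2.1 (iii), where $y^k=y$ by Lemma 3.2. Apply Lemma 3.1 with finite parameters $\alpha'\le\alpha$ and $\beta'\le\beta$, and let $k\to\infty$ in (3.2). Then let $\alpha'\to\alpha$ and $\beta'\to\beta$, and take the infimum over $\theta$.

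(ii) Write $C=C_p(x,y)$, and put

$$S_y(u)=\|u\|^{p-1}u,\qquad S_x(u)=C\|u\|^{p-1}u.$$

Lemma 2.2 with $e=y-x$ gives vectors $\ell_y$ at $y$ and $\ell_x$ at $x$ such that $\langle\ell_y,y-x\rangle=1/\beta$ and $\langle\ell_x,y-x\rangle=-1/\alpha$. For $v\in E:=\{x,y\}$, put $l_v(u)=\langle S_v(u),u\rangle\ell_v$. By Lemma 3.3, it suffices to show that $\Gamma$ is monotone.

Monotonicity within one slice is clear. Monotonicity against $Z\times\{0\}$ follows from $\langle\ell_v,z-v\rangle\le1$. Between the two slices, (3.3) is now the same as (3.4), with $w=S_y(u)$ and $w'=S_x(u')$.

This inequality is obvious if $u=0$ or $u'=0$. For fixed norms, its right-hand side is largest when $u$ and $u'$ point in the same direction. By homogeneity, we may therefore take $\|u\|=1$ and $Bu'=\xi u$ with $\xi>0$. With $D=CB^{1-p}\ge1$, the equivalent form (3.5) becomes

$$(D\xi^p-1)(\xi-1)\ge-(R-1).$$

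For $\xi\ge1$, the left-hand side is nonnegative. For $\xi=1-\theta\in(0,1)$, the inequality reads $D(1-\theta)^p\le1+(R-1)/\theta$, which holds by the definition of $C$. □

**Corollary 3.1** *If an error bound of order $p$ holds at one solution, then it holds at every point of $\operatorname{ri}X^*$. Thus $p(\cdot)$ has a constant value $p_0\in[1,\infty]$ on $\operatorname{ri}X^*$, and $p(x)\ge p_0$ for all $x\in X^*$.*

**Proof:** The bound (1.3) at a solution also holds at all nearby solutions, and some of them lie in $\operatorname{ri}X^*$. Apply Theorem 3.1 (i). □

## 4 Variation along a Chord

Theorem 3.1 concerns two solutions at a time. We now describe the whole graph of $\kappa_1$ along a line. Fix $y\in\operatorname{ri}X^*$ and a unit vector $e\in L$, and write

$$x(t)=y+te,\qquad I=\{t\mid x(t)\in\operatorname{ri}X^*\}.$$

The set $I$ is an open interval containing $0$. A *test function* is a Lipschitzian function with compact support in $I$. Let $\mathcal H(I)$ be the set of positive continuous functions $h$ on $I$ such that $\log h\in H^1_{\rm loc}(I)$ and

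$$\int_I\left(\frac{h'}h\right)^2f^2\,dt\le4\int_I(f')^2\,dt\qquad\text{for every test function }f. \tag{4.1}$$

On $(0,\infty)$ with $h(t)=1/t$, this is the classical Hardy inequality.

We call a number $\sigma$ *admissible at $t\in I$* if $\sigma(s-t)\le1$ for all $s\in I$. Since $I$ is open, these inequalities are then strict. Admissible numbers are uniformly bounded when $t$ ranges over a compact subset of $I$.

A *state at $t$* is a triple $(u,w,\sigma)$ such that $u\ne0$, $\sigma$ is admissible at $t$, and

$$w+l\in T(x(t)+u),\qquad\langle l,e\rangle=\sigma\langle w,u\rangle \tag{4.2}$$

for some $l\in L$. By Lemma 2.1 (ii), every $w\in T_{x(t)}(u)$ satisfies (4.2) with an admissible $\sigma$. If $\langle w,u\rangle=0$, then $l=0$ and any admissible $\sigma$ will do.

**Lemma 4.1** *Let $t$ and $t'=t+\Delta$ belong to $I$. Suppose that the admissible numbers at both points are bounded in absolute value by $M$, and that $M|\Delta|\le1/10$. For every state $(u,w,\sigma)$ at $t$, there is a state $(u',w',\sigma')$ at $t'$ such that*

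$$R:=(1-\sigma\Delta)(1+\sigma'\Delta)\ge1,\qquad\|u'\|\le3\|u\|,$$

*and*

$$\left|\log\frac{\|u'\|}{\|w'\|}-\log\frac{\|u\|}{\|w\|}\right|\le-\log\left(1-2\sqrt{R-1}\right). \tag{4.3}$$

**Proof:** In this proof, put $A=1-\sigma\Delta>0$ and $c=\|u\|/\|w\|$. By Lemma 2.1 (i), choose $w'\in T_{x(t')}(u')$ with $u'+cw'=A(u+cw)$.

If $\langle w',u'\rangle>0$, take an admissible $\sigma'$ satisfying (4.2) at $t'$. Otherwise take $\sigma'=\sigma/A$. This number is admissible at $t'$ because $\sigma(s-t')\le1-\sigma\Delta=A$, and it gives $R=1$.

Put $B=1+\sigma'\Delta$. Monotonicity and (4.2) give (3.4) with these values of $A$ and $B$. We now use that inequality in the equivalent form

$$\langle w'-Aw,\ u'-Au\rangle\ge-(R-1)\langle w',u'\rangle.$$

The vector $q=u'-Au=-c(w'-Aw)$ therefore satisfies

$$\|q\|^2\le(R-1)\langle cw',u'\rangle.$$

In particular, $R\ge1$ also when $\langle w',u'\rangle>0$.

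Let $\varepsilon=\|q\|/(A\|u\|)$ and $r=\sqrt{R-1}$. Since $R\le1.21$, we have $r<1/2$. Both $\|u'\|$ and $c\|w'\|$ lie between $(1-\varepsilon)A\|u\|$ and $(1+\varepsilon)A\|u\|$. Hence $\varepsilon\le r(1+\varepsilon)$, so $\varepsilon\le r/(1-r)<1$. It follows that $0<\|u'\|\le3\|u\|$, and that the left-hand side of (4.3) is at most

$$\log\frac{1+\varepsilon}{1-\varepsilon}\le-\log(1-2r).\qquad\square$$

The next lemma is the classical link between nonnegative quadratic forms and Riccati equations [8, Chapter XI]. We include a proof because our coefficient is only locally integrable.

**Lemma 4.2** *Let $h\in\mathcal H(I)$ and $V=(h'/2h)^2$. There is a locally absolutely continuous function $\sigma$ on $I$ such that $\sigma'=\sigma^2+V$ almost everywhere and $\sigma(t)$ is admissible at every $t$.*

**Proof:** By (4.1), the form $Q(f,g)=\int_I(f'g'-Vfg)$ is positive semidefinite on test functions. Suppose that a nonzero solution $\eta$ of $\eta''+V\eta=0$ vanishes at two points $t_1<t_2$ of $I$. Let $f=\eta$ on $[t_1,t_2]$ and $f=0$ elsewhere. Integration by parts gives

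$$Q(f,g)=\eta'(t_2)g(t_2)-\eta'(t_1)g(t_1).$$

Thus $Q(f,f)=0$, and semidefiniteness implies $Q(f,g)=0$ for all $g$. Hence $\eta'(t_1)=0$ and $\eta\equiv0$, a contradiction.

Choose $a_j\downarrow\inf I$ and solutions $\eta_j$ that vanish at $a_j$ and are positive to its right. Normalize them so that $(\eta_j(0),\eta_j'(0))$ is a unit vector. A subsequence converges to a nonzero solution $\eta\ge0$. A zero of $\eta$ would also be a zero of $\eta'$, so $\eta>0$.

The function $\sigma=-\eta'/\eta$ solves the Riccati equation. Since $\eta$ is concave, $0<\eta(s)\le\eta(t)+\eta'(t)(s-t)$ for $s,t\in I$, which gives admissibility. □

**Theorem 4.1**

*(i) Let $T$ be maximal monotone, and suppose that $0<\kappa_1(y)<\infty$. Then, for every $t_0\in I$, there is $h\in\mathcal H(I)$ such that*

$$h(t)\le\kappa_1(x(t))\quad\forall t\in I,\qquad h(t_0)=\kappa_1(x(t_0)).$$

*(ii) Let $Z\subset\mathbb R^n$ be a closed convex set of codimension $m\ge1$, and let $x(t)$, $t\in I$, be a chord of $\operatorname{ri}Z$ as above. For any $h_1,\dots,h_m\in\mathcal H(I)$, there is a maximal monotone $T$ with $X^*=Z$ and*

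$$\kappa_1(x(t))=\max_{1\le i\le m}h_i(t)\qquad\forall t\in I.$$

**Proof:** (i) By Theorem 3.1, $\kappa_1$ is finite and positive throughout $\operatorname{ri}X^*$. We may therefore assume $t_0=0$.

First we derive a discrete form of (4.1). Take a compact interval $J\subset I$ containing $0$, a bound $M\ge1$ for the admissible numbers on $J$, and $\Delta>0$ with $M\Delta\le1/10$. Starting from a state at $0$, apply Lemma 4.1 repeatedly to the right and to the left. This gives states $(u_j,w_j,\sigma_j)$ at all grid points $t_j=j\Delta\in J$. Put

$$\varphi_j=\log\frac{\|u_j\|}{\|w_j\|},\qquad R_j=(1-\sigma_j\Delta)(1+\sigma_{j+1}\Delta).$$

The number $R_j$ is the one in Lemma 4.1, whichever way the step was taken. We have $1\le R_j\le(1+M\Delta)^2$, and

$$\log^2\left(1-2\sqrt{R-1}\right)\sim8\left(\sqrt R-1\right)\qquad\text{as }R\downarrow1.$$

Hence (4.3) gives

$$(\varphi_{j+1}-\varphi_j)^2\le8\gamma\left(\sqrt{R_j}-1\right), \tag{4.4}$$

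where $\gamma$ depends only on $M\Delta$ and tends to $1$ as $M\Delta\to0$.

Let $f\ge0$ be a test function supported between the extreme grid points, and put $f_j=f(t_j)$. The arithmetic-geometric mean inequality gives

$$(1-\sigma_j\Delta)f_j^2+(1+\sigma_{j+1}\Delta)f_{j+1}^2\ge2\sqrt{R_j}\,f_jf_{j+1}.$$

When we sum over $j$, the terms $\sigma_j\Delta f_j^2$ cancel. Thus

$$\sum_j(f_{j+1}-f_j)^2\ge2\sum_j\left(\sqrt{R_j}-1\right)f_jf_{j+1}.$$

Let $\varphi$ be the piecewise linear interpolant of the $\varphi_j$. Let $f_\Delta$ be the step function equal to $f_jf_{j+1}$ on $(t_j,t_{j+1})$. Combining the last inequality with (4.4) and dividing by $\Delta$, we obtain

$$\int(\varphi')^2f_\Delta\le4\gamma\sum_j\frac{(f_{j+1}-f_j)^2}{\Delta}\le4\gamma\int(f')^2. \tag{4.5}$$

Next we pass to the limit. Choose intervals $J_k$ increasing to $I$, corresponding bounds $M_k$, and steps with $M_k\Delta_k\to0$. By Lemma 3.2, we can choose the initial states so that $\|u_0\|/\|w_0\|\to\kappa_1(y)$. Each grid is finite, so we can also take $\|u_0\|$ so small that $\|u_j\|\le1/k$ throughout the $k$th grid.

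Call the resulting interpolants $\varphi^k$. Their values at $0$ converge. By (4.5), they are bounded in $H^1$ on each compact subinterval of $I$. A subsequence therefore converges locally uniformly, and weakly in $H^1_{\rm loc}(I)$, to a function $\varphi^\infty$.

Since $f_{\Delta_k}\to f^2$ uniformly, weak lower semicontinuity shows that $h=\exp\varphi^\infty$ satisfies (4.1) for $f\ge0$. Replacing $f$ by $|f|$ gives the general case. We have $h(0)=\kappa_1(y)$. Finally, Lemma 2.1 (iii), applied at grid points tending to $t$, gives $h(t)\le\kappa_1(x(t))$.

(ii) Let $\sigma_i$ be given by Lemma 4.2 for $h_i$. Let $\ell_i(t)$ be given by Lemma 2.2 at $x(t)$ for $\sigma_i(t)$. In orthonormal coordinates $u=(u_1,\dots,u_m)$ on $L^\perp$, put

$$S_{x(t)}(u)=\left(\frac{u_1}{h_1(t)},\dots,\frac{u_m}{h_m(t)}\right),\qquad l_{x(t)}(u)=\sum_{i=1}^m\frac{u_i^2}{h_i(t)}\,\ell_i(t).$$

We check that the set $\Gamma$ in Lemma 3.3 is monotone. Monotonicity within a slice and against $Z\times\{0\}$ is immediate.

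Consider two pairs in slices $t<t'$. Let $u_i(s)$ be the affine function that interpolates their $i$th coordinates, and let $\mu_i$ be its slope. The inner product of the two differences equals

$$(t'-t)\sum_{i=1}^m\bigl(\omega_i(t')-\omega_i(t)\bigr),\qquad\omega_i(s):=\frac{\mu_iu_i(s)+\sigma_i(s)u_i(s)^2}{h_i(s)}.$$

Each $\omega_i$ is locally absolutely continuous, and the Riccati equation gives

$$\omega_i'=\frac1{h_i}\left(\mu_i+\left(\sigma_i-\frac{h_i'}{2h_i}\right)u_i\right)^2\ge0$$

almost everywhere. Hence $\Gamma$ is monotone, and Lemma 3.3 with $p=1$ gives the result. □

**Remark 4.1** By (4.1), the logarithms of the functions in $\mathcal H(I)$ are equicontinuous on compact intervals. Hence every finite-valued upper envelope of such functions is a locally uniform limit of finite maxima. When the dimension is unrestricted, Theorem 4.1 thus determines the possible positive finite functions $\kappa_1(x(\cdot))$ up to locally uniform approximation.

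**Remark 4.2** If $\kappa_1$ is finite on $\operatorname{ri}X^*$, Theorem 3.1 shows that it is locally Hölder continuous there with exponent $1/2$. No larger exponent is valid in general. Indeed, if $I\ne\mathbb R$, test functions satisfy $f(t)^2\le\operatorname{dist}(t,\partial I)\int(f')^2$. So $e^{\varepsilon\varphi}\in\mathcal H(I)$ for any compactly supported $\varphi\in H^1(I)$ and small $\varepsilon>0$, and Theorem 4.1 (ii) applies.

**Remark 4.3** The operators in Theorems 3.1 (ii) and 4.1 (ii) may be set-valued. For $\varepsilon>0$, their Yosida approximations $(T^{-1}+\varepsilon\,\mathrm{Id})^{-1}$ are monotone and Lipschitzian on $\mathbb R^n$ and have the same zeros. The graph of such an approximation consists of the pairs $(z+\varepsilon w,w)$ with $w\in T(z)$. Hence $\kappa_1$ changes by at most $\varepsilon$, and $\kappa_p$ is unchanged for $p>1$. The constants therefore cannot be improved even for Lipschitzian monotone equations.

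## 5 Solutions on the Relative Boundary

On the relative boundary of $X^*$, the order of the error bound may increase. We first show that the distance to the affine hull loses at most one order, for any maximal monotone operator. The argument again uses the transportation idea of [2].

**Lemma 5.1** *Let $\bar x\in X^*$ and $r>0$, and suppose that (1.3) holds whenever $\|z-\bar x\|\le2r$. If $D\ge r$, $\|z-\bar x\|\le D$ and $w\in T(z)$, then*

$$\operatorname{dist}(z,\operatorname{aff}X^*)^{p+1}\le3\kappa D\left(\frac{2D}r\right)^p\|w\|.$$

**Proof:** Let $\delta=\operatorname{dist}(z,\operatorname{aff}X^*)\le D$. We may assume $\delta>0$, so that $w\ne0$. Put $\lambda=r/D$ and $z_\lambda=\bar x+\lambda(z-\bar x)$. For every $w'\in T(z')$, monotonicity gives

$$
\begin{aligned}
0&\le\lambda\langle w'-w,z'-z\rangle+(1-\lambda)\langle w',z'-\bar x\rangle\\
&=\langle w'-\lambda w,z'-z_\lambda\rangle+\lambda(1-\lambda)\langle w,z-\bar x\rangle\\
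&\le\langle w'-\lambda w,z'-z_\lambda\rangle+r\|w\|.
\end{aligned}
$$

Put $c=\lambda^2\delta^2/(4r\|w\|)$. By (F1), choose the pair so that $z'+cw'=z_\lambda+c\lambda w$. Then

$$\|z'-z_\lambda\|\le\frac{\lambda\delta}2,\qquad\|w'-\lambda w\|\le\frac{2D}\delta\|w\|.$$

It follows that $\|z'-\bar x\|\le2r$ and $\|w'\|\le3D\|w\|/\delta$. Since $\operatorname{dist}(z_\lambda,\operatorname{aff}X^*)=\lambda\delta$, we also have $\operatorname{dist}(z',X^*)\ge\lambda\delta/2$. Applying (1.3) to $(z',w')$ gives $(\lambda\delta/2)^p\le3\kappa D\|w\|/\delta$, as required. □

It remains to control the distance within the affine hull. Following Lourenço [10], we call a closed convex cone $K$ *amenable* if, for every face $\mathcal F$, there is $\gamma>0$ such that

$$\operatorname{dist}(z,\mathcal F)\le\gamma\operatorname{dist}(z,K)\qquad\forall z\in\operatorname{span}\mathcal F.$$

Polyhedral cones, symmetric cones and their finite products are amenable [10]. Their duals are cones of the same kind.

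**Assumption 5.1**

*(i) $T=F+N_K$, where $K$ and $K^*$ are amenable cones.*

*(ii) $F:\mathbb R^n\to\mathbb R^n$ is real analytic, and it is monotone on $K$.*

Monotonicity is required only on $K$. Thus the assumption covers the KKT systems of convex nonlinear, second-order cone and semidefinite programs with analytic data. The last step of the next proof is the usual move toward a Slater point, as in Robinson [13]. Here monotonicity supplies that point.

**Lemma 5.2** *Suppose that Assumption 5.1 holds, and let $x^*\in X^*$. There is $C>0$ such that*

$$\operatorname{dist}(z,X^*)\le C\bigl(\operatorname{dist}(z,K)+\operatorname{dist}(F(z),K^*)\bigr)$$

*for all $z\in\operatorname{aff}X^*$ near $x^*$.*

**Proof:** First we show that $F$ is concave on $X^*$ with respect to $K^*$. For $x,y\in X^*$, we have

$$0\le\langle F(x)-F(y),x-y\rangle=-\langle F(x),y\rangle-\langle F(y),x\rangle\le0.$$

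For $k\in K$, the function $t\mapsto\langle F(x+tk)-F(y),x+tk-y\rangle$ is therefore zero at $0$ and nonnegative for $t\ge0$. Its derivative at $0$ is nonnegative for every $k\in K$, so

$$F(x)-F(y)+F'(x)^T(x-y)\in K^*.$$

Let $y_0,y_1\in X^*$, $\lambda\in(0,1)$ and $x=(1-\lambda)y_0+\lambda y_1$. Averaging the last relation over $y=y_0,y_1$ with weights $1-\lambda,\lambda$ gives

$$F(x)-(1-\lambda)F(y_0)-\lambda F(y_1)\in K^*. \tag{5.1}$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$, we also obtain

$$F(y_0)+F'(y_0)(y_1-y_0)-F(y_1)\in K^*. \tag{5.2}$$

Next fix $\bar x\in\operatorname{ri}X^*$. Let $\mathcal F$ and $\mathcal G$ be the faces of $K$ and $K^*$ that contain $\bar x$ and $F(\bar x)$, respectively, in their relative interiors. They are orthogonal because $\langle\bar x,F(\bar x)\rangle=0$.

For each $y_0\in X^*$, we can write $\bar x=(1-\lambda)y_0+\lambda y_1$ with $y_1\in X^*$ and $\lambda\in(0,1)$. The definition of a face and (5.1) then give $y_0\in\mathcal F$ and $F(y_0)\in\mathcal G$. Put

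$$G(z)=(z,F(z)),\qquad\mathcal Q=\mathcal F\times\mathcal G.$$

We have shown that $G(X^*)\subseteq\mathcal Q$. Conversely, $G(z)\in\mathcal Q$ implies $z\in X^*$ by orthogonality.

The set $X^*$ has interior points in its affine hull. Hence the identity theorem for analytic functions gives

$$G(\operatorname{aff}X^*)\subseteq\operatorname{span}\mathcal Q. \tag{5.3}$$

Let $v=G(x^*)+G'(x^*)(\bar x-x^*)$. By (5.2), (5.3) and $K^*\cap\operatorname{span}\mathcal G=\mathcal G$, we have $v\in G(\bar x)+\mathcal Q\subseteq\operatorname{ri}\mathcal Q$. Choose $\eta>0$ so that $\mathcal Q$ contains all points of $\operatorname{span}\mathcal Q$ within distance $2\eta$ of $v$.

Now let $z\in\operatorname{aff}X^*$ be near $x^*$. Let $q$ be the projection of $G(z)$ onto $\mathcal Q$, and put $\varepsilon=\|G(z)-q\|$. If $\varepsilon=0$, then $z\in X^*$. Otherwise put $t=\varepsilon/\eta$ and $z_t=z+t(\bar x-z)$. As $z\to x^*$, we have $t\to0$ and

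$$G(z_t)=(1-t)G(z)+t\,(v+o(1))=(1-t)q+t\,(v+\xi),$$

where $\|\xi\|\le\eta+o(1)$. By (5.3), $\xi\in\operatorname{span}\mathcal Q$. Hence $G(z_t)\in\mathcal Q$ and $z_t\in X^*$ for $z$ close enough to $x^*$. Consequently,

$$\operatorname{dist}(z,X^*)\le\varepsilon\|\bar x-z\|/\eta.$$

Finally, (5.3) and amenability bound $\varepsilon$ by a constant multiple of $\operatorname{dist}(z,K)+\operatorname{dist}(F(z),K^*)$. □

**Theorem 5.1** *Suppose that Assumption 5.1 holds and that an error bound of order $p$ holds at one solution. Then, for every bounded set $U$, there is $C>0$ such that*

$$\operatorname{dist}(z,X^*)^{p+1}\le C\|w\|\qquad\forall z\in U,\ w\in T(z). \tag{5.4}$$

*In particular, with $p_0$ as in Corollary 3.1,*

$$p_0\le p(x)\le p_0+1\qquad\forall x\in X^*.$$

**Proof:** Let $z$ be near a solution $x^*$, and let $w\in T(z)$. Then $z\in K$ and $F(z)-w\in K^*$. Let $\hat z$ be the projection of $z$ onto $\operatorname{aff}X^*$, and put $\delta=\|z-\hat z\|$. If $\Lambda$ is a local Lipschitz constant of $F$, then

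$$\operatorname{dist}(\hat z,K)\le\delta,\qquad\operatorname{dist}(F(\hat z),K^*)\le\Lambda\delta+\|w\|.$$

Lemma 5.2 gives $\operatorname{dist}(z,X^*)=O(\delta+\|w\|)$, and Lemma 5.1 gives $\delta=O(\|w\|^{1/(p+1)})$. This proves (5.4) near $x^*$ when $\|w\|\le1$. For $\|w\|>1$, it holds because the distance is bounded.

Finitely many such open neighborhoods cover $X^*\cap\operatorname{cl}U$. On the rest of $\operatorname{cl}U$, closedness of the graph of $T$ keeps $\|w\|$ away from zero. This proves (5.4). Letting $p\downarrow p_0$ and using Corollary 3.1 gives the last assertion. □

As an application, we consider the proximal point algorithm with geometrically decreasing parameters, as in the appendix of [4], but with exact subproblems.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, let $\tau\in(0,1)$, and let $\{x^k\}$ be generated from any $x^0$ by*

$$0\in T(x^{k+1})+\tau^k(x^{k+1}-x^k). \tag{5.5}$$

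*Then $\operatorname{dist}(x^k,X^*)=O(\tau^{k/p})$.*

**Proof:** Put $\delta_k=\operatorname{dist}(x^k,X^*)$. Resolvents are firmly nonexpansive, so the sequence is bounded and $\|x^{k+1}-x^k\|\le\delta_k$. By (5.4), $\delta_{k+1}^{p+1}\le C\tau^k\delta_k$. The numbers $s_k=\tau^{-k/p}\delta_k$ thus satisfy $s_{k+1}^{p+1}\le C\tau^{-(p+1)/p}s_k$, and hence they are bounded. □

## 6 Examples

The first example shows that the loss of one order in Theorem 5.1 occurs for polynomial NCPs.

**Example 6.1** For an integer $p\ge1$, let $K=\mathbb R^2_+$ and

$$F(x)=\left(x_1^px_2,\ -\frac{x_1^{p+1}}{p+1}\right).$$

The symmetric part of $F'(x)$ is $\operatorname{diag}(px_1^{p-1}x_2,0)$, so $F$ is monotone on $K$. We have $X^*=\{0\}\times[0,\infty)$.

For $t>0$, the points of $K\setminus X^*$ near $(0,t)$ are interior to $K$, where $T=F$. Hence $\kappa_p(0,t)=1/t$ and $p_0=p$.

At $z=(s,0)$ with $s>0$, the distance to $X^*$ is $s$, while $F(z)\in T(z)$ has norm $s^{p+1}/(p+1)$. Therefore $p(0)=p+1$.

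The second example shows that analyticity cannot be replaced by infinite differentiability.

**Example 6.2** Let $K=\mathbb R_+$. Put $F(x)=0$ for $x\le1$ and $F(x)=e^{-1/(x-1)}$ for $x>1$. Then $F$ is monotone and $C^\infty$, and $X^*=[0,1]$. An error bound of order one holds at each point of $(0,1)$, but no bound of finite order holds at $1$.

In the last example, an error bound of order one holds at every solution except one. Nevertheless, the proximal point algorithm loses its superlinear rate, and the estimate of Corollary 5.1 is attained.

**Example 6.3** Let

$$K=\{x\in\mathbb R^2\mid x_1\ge0,\ 3x_1+x_2\ge0\},\qquad F(x)=(3x_1^2+2x_1x_2,\ -x_1^2).$$

The symmetric part of $F'(x)$ is $\operatorname{diag}(6x_1+2x_2,0)$, so Assumption 5.1 holds. Vectors of $K^*$ have a nonnegative second component, and hence $X^*=\{0\}\times[0,\infty)$. As in Example 6.1, $\kappa_1(0,t)=1/(2t)$ for $t>0$.

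For $t>0$, the point $(t,-t)$ is interior to $K$, and $F(t,-t)=t^2(1,-1)$. Starting from $(t_0,-t_0)$ with $t_0>0$, iteration (5.5) therefore gives $x^k=(t_k,-t_k)$, where

$$t_{k+1}^2+\tau^k(t_{k+1}-t_k)=0,\qquad t_{k+1}>0.$$

The numbers $s_k=\tau^{-k}t_k$ satisfy $\tau^2s_{k+1}^2+\tau s_{k+1}=s_k$, so they converge monotonically to $(1-\tau)/\tau^2$. Consequently,

$$\operatorname{dist}(x^k,X^*)\sim\sqrt2\,(1-\tau)\,\tau^{k-2}.$$

## 7 Concluding Remarks

Monotonicity sharply limits how a local error bound can depend on the solution. On the relative interior of the solution set, the order is constant and the constant obeys a sharp Harnack inequality. For analytic monotone complementarity problems with $K$ and $K^*$ amenable, the order rises by at most one on the relative boundary.

Three questions remain open here.

(i) Which upper envelopes in Theorem 4.1 occur in a fixed codimension, and how are the profiles along different chords related?

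(ii) Under Assumption 5.1, can $p(x)-p_0$ lie strictly between $0$ and $1$?

(iii) Can amenability be weakened in Theorem 5.1?
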